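# Approximations for Budgeted 2-Connected Subgraphs without Exceeding the Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization counterpart of the $(k,2)$-subgraph problem. The input is an undirected graph with nonnegative edge costs, a set of terminals, a root and a budget $B$. We seek a 2-edge-connected subgraph of cost at most $B$ that contains the root and as many terminals as possible. The earlier polylogarithmic approximations for this problem and its vertex-connectivity version are allowed to exceed the budget. For example, Chekuri and Korula [4] obtain ratio $O(\log^2 n)$ with a cost bound larger than $2B$.

We give deterministic polynomial-time $O(\log n)$-approximations for both versions that never exceed the budget. More generally, each budgeted problem has the same approximability, up to a constant factor, as the corresponding minimum-density problem. Our main tool is a sharper pruning theorem. Suppose that every vertex of a 2-connected subgraph $H$ containing the root has two disjoint paths to the root of total cost at most $D$. Then for every $\ell>0$, the vertices of $H$ can be covered by $O(1+c(H)/\ell)$ rooted solutions, each of cost at most $D+\ell$.

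## 1 Introduction

All problems in this paper are defined on a loopless undirected multigraph $G=(V,E)$ with $n$ vertices, costs $c:E\to\mathbb Z_{\ge0}$, a root $r$ and terminals $T\subseteq V-\{r\}$. Costs need not satisfy the triangle inequality, and each edge can be bought only once. We write $c(H)$ for the cost of a subgraph $H$ and $k(H)$ for its number of terminals.

A *solution* is a subgraph containing $r$ in which every other vertex has two disjoint paths to $r$. In the *edge version* the paths are edge-disjoint. In the *vertex version* they are also internally vertex-disjoint. Let $d_2(v)$ be the least total cost of two such paths for $v$, with $d_2(r)=0$.

**Budgeted 2-Connected Subgraph:** Given an integer $B\ge0$, find a solution $H$ with $c(H)\le B$ that maximizes $k(H)$. We denote the optimum value by $\mathrm{OPT}(B)$. The unrooted problem asks instead for any 2-edge-connected, respectively 2-vertex-connected, subgraph within the budget.

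**Minimum-Density 2-Connected Subgraph:** Find a solution $H$ with $k(H)\ge1$ that minimizes $c(H)/k(H)$.

Our question comes from the last step of the algorithm of Khani and Salavatipour [6] for the $(k,2)$-subgraph problem, in which one minimizes cost subject to containing $k$ terminals. That step cuts a cheap segment out of a large solution and joins each end of the segment to the root by two paths. Each pair of paths may cost as much as an entire optimum solution. This is harmless when cost is minimized, but under a budget the four paths alone may cost $2B$. Can one prune while paying for only one pair of paths? If so, can the budget be met exactly?

**Related Work:** Lau et al. [7] introduced the $(k,2)$-subgraph problem and gave an $O(\log n\log k)$-approximation, pruning by means of nowhere-zero 6-flows. The ratio was improved to $O(\log n)$ in [6].

Chekuri and Korula [3, 4] obtained $O(\log n\log k)$ for the vertex version. From a large solution of density $\rho$, their pruning theorem extracts $k$ terminals at cost $O(\rho k\log k)+2D$, where $D$ bounds the values $d_2(v)$. For the budgeted problem they gave an $O(\log^2 n)$-approximation that may exceed the budget by a constant factor larger than 2 [4]. Nutov [8] describes another bicriteria algorithm. We know of no earlier polylogarithmic approximation that respects the budget in either version.

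For walks and trees, strict budgets are handled by the orienteering algorithms of Blum et al. [2], Bansal et al. [1] and Chekuri et al. [5]. Zhao and Xiao [11] recently obtained a constant factor for directed orienteering. These methods save cost by replacing portions of a walk with shortest paths. In our problem such shortcuts can overlap one another or the rest of the solution, and so create bridges.

**Our results:** Our main result says that a strict budget costs only a constant factor beyond the density problem.

**Theorem 1** *In either version, suppose that the minimum-density problem has a polynomial-time $\beta$-approximation on multigraphs with at most $n+4$ vertices. Then the budgeted problem on $n$ vertices has a polynomial-time $O(\beta)$-approximation whose output costs at most $B$. The reduction is deterministic.*

We combine this with the following known result. Its edge version also follows from [6] by trying every $k$.

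**Theorem 2** ([7], [3, Lemma 2.1]) *Both versions of the minimum-density problem have deterministic polynomial-time $O(\log n)$-approximations.*

**Corollary 1** *Both versions of the budgeted problem, rooted or unrooted, have deterministic polynomial-time $O(\log n)$-approximations that do not exceed the budget.*

Theorem 1 has a simple converse. Suppose that an algorithm always finds at least $\mathrm{OPT}(B)/\alpha$ terminals at cost at most $\sigma B$. Running it for $B=0,1,2,4,\dots$ gives a $2\alpha\sigma$-approximation for minimum density. Thus the two problems are equivalent up to constant factors. Moreover, every such bicriteria algorithm can be turned into an $O(\alpha\sigma)$-approximation that respects the budget.

The first ingredient of Theorem 1 answers the pruning question.

**Theorem 3** *In either version, let $H$ be a solution with $d_2(v)\le D$ for all $v\in V(H)$, and let $\ell>0$. In polynomial time we can find at most $3(1+54\,c(H)/\ell)$ solutions in $G$, each of cost at most $D+\ell$, that together contain $V(H)$.*

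The coefficient of $D$ is best possible, because every solution containing $v$ costs at least $d_2(v)$. In the vertex version, the theorem also avoids the logarithmic loss in the pruning of [3, 4].

Pruning is not enough when $B-D$ is much smaller than $B$. For that case we adapt two ideas from orienteering. The first, from [2], is to approximate only the cost in excess of a shortest connection. The second, from [1], is to pay for one piece of the optimum with the excess saved on the other pieces. We replace shortest-path distances by the dual of a minimum-cost flow of value two. Its level sets show where a solution can be cut and reassembled without losing connectivity. We have not optimized the constants or the running time.

## 2 Pruning 2-Connected Subgraphs

This section establishes Theorem 3. We treat the two versions together. An *element* is an edge in the edge version. In the vertex version it is an edge or a vertex other than the root. A graph is *robust* if it is connected and deleting one element never disconnects it. Two paths from the root are *independent* if they share no element except possibly their last vertex. By Menger's theorem, the solutions are exactly the robust subgraphs containing $r$.

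A graph $P$ *hangs on* a vertex set $S$ if $S$ meets every component of $P$ and every component of $P-z$, for each element $z$. A *chain* is a connected graph that hangs on two of its vertices, called its *ends*. The ends may coincide. Paths and robust graphs are chains.

We use three immediate facts.

- **(F1)** Two independent $r$–$v$ paths form a solution, and a union of solutions is a solution. Hence a connected graph $K$ containing $r$ has a largest solution, $\mathrm{core}(K)$. A vertex $v$ of $K$ is outside the core exactly when some element other than $v$ separates it from $r$.
- **(F2)** Deleting all vertices with $d_2(v)>D$ changes no remaining value of $d_2$ and destroys no solution of cost at most $D$.
- **(F3)** If $Z$ is robust and $P$ hangs on $V(Z)$, then $Z\cup P$ is robust. Likewise, if $Z$ is a chain, then so is $Z\cup P$. This applies in particular when $P$ is robust and shares an edge with $Z$.

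Set $\gamma=54$. Theorem 3 follows from the next two lemmas, by applying the second to each chain produced by the first.

**Lemma 1** *Given a solution $H$ and $\ell>0$, in polynomial time we can cover $V(H)$ by at most $1+\gamma c(H)/\ell$ chains in $H$, each of cost at most $\ell$.*

**Lemma 2** *Let $P$ be a chain whose ends $u,w$ satisfy $d_2(u),d_2(w)\le D$. In polynomial time we can cover $V(P)$ by at most three solutions, each of cost at most $D+c(P)$.*

**Proof.** Let $Y_u$ and $Y_w$ be cheapest pairs of independent paths from $r$ to $u$ and to $w$. Put $S_u=V(Y_u)\cap V(P)$ and $S_w=V(Y_w)\cap V(P)$. The first two solutions are $\mathrm{core}(Y_u\cup P)$ and $\mathrm{core}(Y_w\cup P)$. If $S_u$ and $S_w$ intersect, let $a=b$ be a common vertex, and take no third solution.

Otherwise $r\notin V(P)$. Stop each of the four paths at its first vertex in $P$, and send half a unit of flow along each. This flow delivers one unit to $S_u$ and one unit to $S_w$. It passes through no vertex of $P$, puts load at most one on every element outside $P$, and costs at most $D$.

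By flow integrality, there are independent paths $Q_a,Q_b$ of total cost at most $D$, from $r$ to some $a\in S_u$ and some $b\in S_w$. They meet $P$ only in their last vertices. The third solution is $\mathrm{core}(Q_a\cup Q_b\cup P)$.

Suppose that $v\in V(P)$ lies in none of these solutions. Say that an element $z\ne v$ *blocks* $x$ if it lies on every $v$–$x$ path in $P$. Write $x\sim y$ if one element blocks both $x$ and $y$.

By (F1), some element $z\ne v$ separates $v$ from $r$ in $Y_u\cup P$. Since $Y_u-z$ is connected, $z$ blocks all of $S_u$. Thus $u\sim a$, and in the same way $b\sim w$.

If $a\ne b$, then some element also separates $v$ from $r$ in $Q_a\cup Q_b\cup P$. It must belong to $P$, since otherwise $P$ and one of the two paths would survive its deletion. It therefore blocks both $a$ and $b$, so $a\sim b$.

Finally, $\sim$ is transitive. Let $z$ block $x,y$ and let $z'\ne z$ block $y,x'$. Fix a $v$–$y$ path in $P$, and assume by symmetry that $z$ precedes $z'$ on it. A $v$–$x'$ path avoiding $z$ would contain $z'$. From $z'$ we could follow the fixed path to $y$, still avoiding $z$, which is impossible. So $z$ also blocks $x'$.

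It follows that $u\sim w$. This contradicts the assumption that $P$ hangs on $\{u,w\}$. ■

We now return to Lemma 1. The edge version is the argument of [7, 6]. In the vertex version we merge small pieces along cycles, as in [3], but pay only for the cycles of the final round.

We use Seymour's theorem [9]: every bridgeless graph has an orientation carrying a circulation with values in $\{1,\dots,5\}$. Such a circulation can be found in polynomial time [10]. Decomposing it gives cycles that cover every edge between one and five times.

**Proof of Lemma 1.** To *slice* a list of weighted items, group the items according to which interval $[j\ell/3,(j+1)\ell/3)$ contains the total weight preceding them. A list of total weight $w$ yields at most $1+3w/\ell$ consecutive runs. Each run, without its last item, weighs less than $\ell/3$.

*Edge version.* The circulation gives a closed walk of cost at most $5c(H)$ that visits all of $H$ and uses each edge in only one direction. List its vertices and edges in order, giving vertices weight zero. Slice this list, and drop the last item of a run if it is an edge.

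Each resulting subwalk is a chain. Indeed, if one edge separated a component from both ends, the subwalk would traverse that edge in both directions. There are at most $1+15c(H)/\ell$ chains.

*Vertex version.* Every block of $H$ is 2-connected and contains $r$. Slice the list of blocks of cost at most $\ell/3$. The union of each run is robust and costs at most $\ell$. It now suffices to cover each remaining block $K$ by at most $54c(K)/\ell$ chains.

We maintain a partition of $E(K)$ into *bundles*. Each bundle is a single edge or a robust subgraph of cost at most $\ell/3$. Initially all bundles are single edges.

Choose a spanning tree of each bundle, and let $K'$ be the union of these trees. Take a family $\mathcal C$ of cycles of $K'$ that covers every non-bridge edge of $K'$ between one and five times. Each $C\in\mathcal C$ has edges in at least two bundles, and the union of these bundles is robust by (F3). If this union costs at most $\ell/3$ for some $C$, merge these bundles and start a new round. Consider the final round, in which no merge is possible.

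We claim that every bundle $X$ shares an edge with a cycle of $\mathcal C$. Since $X\ne K$ and $K$ is 2-connected, some path using no edge of $X$ joins two distinct vertices $x,y$ of $X$. Replace each edge of this path by the corresponding path in the tree of its bundle. This gives an $x$–$y$ walk in $K'$ with no edge of $X$. Hence the edges between $x$ and $y$ in the tree of $X$ are not bridges of $K'$, which proves the claim.

Call the cycles of $\mathcal C$ and the bundles with more than one edge *members*. The members are robust, cover $K$, and have total cost at most $6c(K)$. Join two members if they share an edge. Every component of this auxiliary graph contains a cycle $C$ together with all multi-edge bundles that share an edge with $C$. As no merge is possible, the members of the component have total cost greater than $\ell/3$. So there are at most $18c(K)/\ell$ components.

Root a spanning tree of each component and process it from the leaves upwards. A member may send its parent a *packet*. This is a robust union of members that includes the sender. Its weight is the sum of their costs and is at most $\ell/3$. At a member $X$, let $w$ be $c(X)$ plus the weights of the packets received. Each of these packets shares an edge with $X$.

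- If $w\le\ell/3$, combine $X$ and its packets into one packet and send it up. At the root, output it as a chain.
- If $w>\ell/3$ and $X$ is a bundle, slice the list of packets. Output the union of each run with $X$. It is robust and costs at most $\ell$.
- If $w>\ell/3$ and $X$ is a cycle, list its vertices and edges in cyclic order. Insert each packet directly after an edge that it shares with $X$. Slice the list, and drop the last item of a run if it is an edge. The union of a run is a subpath of $X$, or all of $X$, together with packets that each share an edge with it. By (F3) this is a chain, and it costs at most $2\ell/3$. Output these chains.

In the last two cases nothing is sent up, and at most $1+3w/\ell\le6w/\ell$ chains are output. Each member contributes to at most one such $w$, so these cases produce at most $36c(K)/\ell$ chains. The roots produce at most $18c(K)/\ell$ more. Every vertex of every member is covered. ■

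## 3 $O(\log n)$-Approximation for the Budgeted Problem

This section establishes Theorem 1 and Corollary 1. Fix a $\beta$-approximation for the minimum-density problem. All procedures below run in polynomial time. We begin with two consequences of Section 2.

**Lemma 3** *Given $0<\ell\le b$, we can find a chain of cost at most $\ell$ with at least $\dfrac{\ell}{4\beta\gamma b}\,\mathrm{OPT}(b)$ terminals.*

**Proof.** Call the density algorithm repeatedly, each time counting only the terminals not yet covered. Stop when every terminal that lies in some solution is covered. Apply Lemma 1 to the union obtained after each call, and return the chain with the most terminals.

Let $k=\mathrm{OPT}(b)$, which we may assume is positive. Let $H$ be the first union with $k(H)\ge k/2$. Every call up to this point had density at most $2\beta b/k$, so $c(H)\le2\beta b\,k(H)/k$. The number of chains covering $H$ is therefore at most
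$$1+\frac{2\beta\gamma b\,k(H)}{\ell k}\le\frac{4\beta\gamma b\,k(H)}{\ell k}.$$
One of them has the required number of terminals. ■

**Lemma 4** *Given an integer $b\ge0$ and a vertex $t$ with $d_2(t)\le b$, we can find a solution containing $t$ that costs at most $3b$ and has at least $\mathrm{OPT}(b)/(12\beta\gamma)$ terminals.*

**Proof.** Delete the vertices with $d_2(v)>b$, as (F2) allows. Apply Lemma 3 with both parameters equal to $b+\frac12$. Costs are integers, so the chain costs at most $b$. Take the best of the solutions given by Lemma 2, and add a cheapest pair of independent $r$–$t$ paths. ■

The factor 3 in Lemma 4 is affordable only on a small portion of the optimum. We next show how to isolate such a portion.

Fix a target $t\ne r$ with $d_2(t)<\infty$. Let $\mathcal P$ be the set of $r$–$t$ paths, and let $z$ range over the elements other than $t$. By flow integrality and duality, both of the following programs have value $d_2(t)$.

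$$
\begin{array}{lll}
\textbf{LP-Flow} & \min\ \sum_{p\in\mathcal P}c(p)f_p & \text{s.t. }\ \sum_p f_p=2,\quad \sum_{p\ni z}f_p\le1\ \ \forall z,\quad f\ge0\\[4pt]
\textbf{D-Flow} & \max\ 2\Phi-\sum_z\mu_z & \text{s.t. }\ c(p)+\sum_{z\in p}\mu_z\ge\Phi\ \ \forall p\in\mathcal P,\quad \mu\ge0
\end{array}
$$

Compute an optimal dual solution. Put $c(v)=0$ for every vertex $v$, and put $\mu_v=0$ if $v=t$ or $v$ is not an element. Give each vertex or edge $z$ the length $c(z)+\mu_z$. Let $\phi(v)$ be the distance from $r$ to $v$, not counting the length of $v$ itself, and define
$$I_v=\big[\min\{\Phi,\phi(v)\},\ \min\{\Phi,\phi(v)+\mu_v\}\big].$$
Then $I_r=\{0\}$ and $I_t=\{\Phi\}$.

Consider a number $\theta\in(0,\Phi)$ that is not an endpoint of any interval. A vertex is *below* or *above* $\theta$ if its whole interval is. Otherwise it *crosses* $\theta$. An edge crosses $\theta$ if one end is below and the other is above. Only elements other than $t$ can cross $\theta$, and every $r$–$t$ path contains one that does.

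These notions do not change between consecutive endpoints. We choose one representative *level* $\theta$ from each such gap. A *gate* is a pair $(\theta,A)$, where $\theta$ is a level and $A$ consists of two elements crossing it. It is a *gate of* a subgraph $H$ if the elements of $H$ crossing $\theta$ are exactly those in $A$. There are polynomially many gates.

**Lemma 5** *Let $H$ be a solution containing $t$. The edges of $H$ that belong to no gate of $H$ have total cost at most $3\,(c(H)-d_2(t))$.*

**Proof.** Let $|z|$ be the measure of the set of $\theta$ that $z$ crosses. By the definition of the intervals, $\sigma_z=c(z)+\mu_z-|z|$ is nonnegative. Let $N(\theta)\ge2$ count the elements of $H$ crossing $\theta$. Since $\sum_z\mu_z=2\Phi-d_2(t)$, we have
$$c(H)=\sum_{z\in H}\big(|z|+\sigma_z-\mu_z\big)\ \ge\ d_2(t)+\int_0^\Phi\big(N(\theta)-2\big)\,d\theta+\sum_{z\in H}\sigma_z .$$
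An edge $e$ in no gate of $H$ crosses $\theta$ only where $N(\theta)\ge3$, and there $N(\theta)\le3(N(\theta)-2)$. Summing $c(e)\le|e|+\sigma_e$ over these edges proves the lemma. ■

We will cut instances along gates. A sequence $(\theta_1,A_1),\dots,(\theta_m,A_m)$ with increasing levels is *consistent* if any two consecutive gates are both gates of the graph formed by their elements, including the ends of their edges. The gates of a solution form a consistent sequence, and so does any selection of them.

A consistent sequence defines *parts* $G_0,\dots,G_m$ as follows. Conditions involving the indices $0$ and $m+1$ of gates are void.

- Let $W_i$ consist of the vertices that are above $\theta_i$ or in $A_i$, and also below $\theta_{i+1}$ or in $A_{i+1}$. Start with $G[W_i]$, and omit any edge joining two vertices of $A_i$ or two vertices of $A_{i+1}$.
- Put $s_0=r$ and $t_m=t$. Every other $s_i$ and $t_i$ is a new vertex of $G_i$.
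- For each $z\in A_i$, add an edge from $s_i$ to $z$, or to the upper end of $z$ if $z$ is an edge. For each $z\in A_{i+1}$, add an edge from $t_i$ to $z$ or to its lower end. As an exception, an edge $z\in A_i\cap A_{i+1}$ gives just one edge $s_it_i$. All new edges cost zero.
- The root of $G_i$ is $s_i$, its target is $t_i$, and its terminals are $(T\cap W_i)-A_i$.

Consistency ensures that the original vertices incident to new edges lie in $W_i$. Each part depends only on its bounding gates and is an instance of the same version of the problem. The *trace* of $H$ in $G_i$ consists of $H\cap G_i$ and all new vertices and edges. Let $F$ be the set of edges that occur in the gates of the sequence. The next lemma is proved in Appendix A.

**Lemma 6** *(a) Suppose that the sequence consists of gates of a solution $H$ containing $t$. Then each trace $H_i$ is a solution of $G_i$ containing $t_i$, and*
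$$\sum_i k(H_i)=k(H),\qquad c(F)+\sum_i c(H_i)\le c(H).$$
*(b) For any consistent sequence, let $H_i$ be a solution of $G_i$ containing $t_i$, for each $i$. Delete the new vertices, take the union and add $F$. The result is a solution of $G$ containing $t$, with at least $\sum_i k(H_i)$ terminals and cost at most $c(F)+\sum_i c(H_i)$.*

We can now pay for the gate edges exactly and approximate only the remaining cost.

**Lemma 7** *Given $t\ne r$, we can compute a list of solutions containing $t$ with the following property. For every solution $H$ containing $t$, some listed solution has at least $k(H)/(12\beta\gamma)$ terminals and costs at most $c(H)+15\,(c(H)-d_2(t))$.*

**Proof.** Form an acyclic multigraph whose nodes are the gates, a start node and a finish node. Consider every consistent pair of gates. Consider also the pairs (start, gate), (gate, finish) and (start, finish). Each pair defines a part.

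On each such part, run Lemma 4 with every budget $b\in\{0,1,2,4,\dots\}$ up to $2c(E)$ to which it applies. Each output gives an arc from the first node of the pair to the second. The prize of the arc is the number of terminals of the output. Its cost is the cost of the output plus the cost of the edges in the second gate but not the first.

For each $j\le n$, use dynamic programming to find a cheapest start–finish path with prize at least $j$, if one exists. Lemma 6(b) turns it into a solution of no greater cost with at least $j$ terminals. These solutions form the list.

Given $H$, take all of its gates and let $H_i$ be the traces. Lemmas 5 and 6(a) give $\sum_i c(H_i)\le3(c(H)-d_2(t))$. For each $i$, some budget that we tried lies in $[c(H_i),2c(H_i)]$. The corresponding output costs at most $6c(H_i)$ and has at least $k(H_i)/(12\beta\gamma)$ terminals.

The gates of $H$ containing a given edge are consecutive, so the path formed by these arcs pays for each edge of $F$ once. Its cost is at most
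$$c(F)+6\sum_i c(H_i)\le c(H)+5\sum_i c(H_i)\le c(H)+15\,(c(H)-d_2(t)).\qquad ■$$

The complete algorithm is shown in Figure 1.

> **Budgeted 2-Connected Subgraph Algorithm (B2C)**
>
> **Input:** graph $G$, costs $c$, root $r$, terminals $T$, budget $B$
>
> **Output:** a solution of cost at most $B$
>
> 1. Record the solution $\{r\}$. For each $t\ne r$ with $d_2(t)\le B$, run Steps 2–5 on a fresh copy of $G$.
> 2. Set $D=d_2(t)$ and $\Delta=B-D$. Delete all vertices with $d_2(v)>D$.
> 3. Form $G^+$ by joining $r$ to every other vertex with four additional edges, each of cost $\Delta+1$. Apply Lemma 3 in $G^+$ with $\ell=\Delta+\frac12$ and $b=8\ell$.
> 4. Apply Lemma 2 in $G$ to the resulting chain, and record the solutions.
> 5. Compute the gates for $t$. Try every consistent sequence of 15 gates in which each part has two independent paths from its root to its target, and every $j\in\{0,\dots,15\}$. Apply Lemma 7 to part $j$. By Lemma 6(b), combine each listed solution with cheapest pairs of such paths in the other parts. Record the results.
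> 6. Among the recorded solutions of cost at most $B$, return one with the most terminals.

Figure 1: Algorithm B2C

In Step 5, Lemma 7 solves D-Flow anew inside part $j$. Parts are thus nested at most twice, and the density algorithm is only called on graphs with at most $n+4$ vertices. The total number of calls is polynomial.

**Proof of Theorem 1.** Let $H^*$ be an optimum solution, and assume that $k^*=k(H^*)\ge1$. Consider the iteration in which $t$ maximizes $d_2$ over $V(H^*)-\{r\}$. Step 2 leaves $H^*$ intact. Cut along all gates of $H^*$, and let $H_0,\dots,H_m$ be the traces. By Lemmas 5 and 6(a), their total cost is at most $3\Delta$.

*Case 1: some trace $H_i$ has at least $k^*/32$ terminals.* Identify the new vertices of $H_i$ with $r$ and discard loops. This preserves robustness. There are at most four new edges, and those that remain can be represented by added edges of $G^+$. We obtain a solution of $G^+$ with at least $k^*/32$ terminals and cost at most
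$$3\Delta+4(\Delta+1)\le8\ell.$$

Step 3 therefore finds a chain with at least $k^*/(1024\beta\gamma)$ terminals. Its cost is an integer no larger than $\ell$, and hence at most $\Delta$. In particular it contains no added edge, so it is a chain in $G$. Both of its ends have $d_2\le D$. Step 4 thus records a solution of cost at most $D+\Delta=B$ with at least $k^*/(3072\beta\gamma)$ terminals.

*Case 2: every trace has fewer than $k^*/32$ terminals.* Scan the traces in order, closing a group as soon as it has at least $k^*/32$ terminals. Each such group has fewer than $k^*/16$ terminals. After 15 groups, more than $k^*/16$ terminals remain, and we put the remaining traces in a last group.

The 15 gates between the groups define parts $G'_0,\dots,G'_{15}$. Their traces $H'_0,\dots,H'_{15}$ each have at least $k^*/32$ terminals. Let $D_i$ be the least cost of two independent root–target paths in $G'_i$, and put $\Delta_i=c(H'_i)-D_i\ge0$. Choose $j$ minimizing $\Delta_j$.

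By Lemma 7, the list for $G'_j$ contains a solution with at least $k^*/(384\beta\gamma)$ terminals and cost at most $c(H'_j)+15\Delta_j$. Let $F'$ be the set of edges in the 15 gates. The solution recorded in Step 5 costs at most
$$c(F')+c(H'_j)+15\Delta_j+\sum_{i\ne j}\big(c(H'_i)-\Delta_i\big)\ \le\ c(F')+\sum_i c(H'_i)\ \le\ c(H^*)\le B.$$

In both cases the algorithm returns $\Omega(k^*/\beta)$ terminals within the budget. ■

**Proof of Corollary 1.** The rooted claims follow from Theorems 1 and 2. For the unrooted edge version, try every vertex as the root. If the root is a terminal, counting it adds one to both our value and the optimum.

For the unrooted vertex version, try every edge $e$. Subdivide it by a new root, and give the two halves costs $c(e)$ and $0$. The root has degree two, so the solutions other than $\{r\}$ correspond exactly to the 2-vertex-connected subgraphs containing $e$, with the same costs and terminals. ■

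## A Missing Proofs

**Proof of Lemma 6.** We first describe how the parts overlap. A vertex of $W_i\cap W_j$ with $i<j$ crosses the levels $\theta_{i+1},\dots,\theta_j$. By consistency it belongs to all the corresponding gates. Since edges joining two vertices of a bounding gate were omitted, no original edge lies in two parts.

A gate edge has one end below its level and one above, so it lies in no part. By consistency, the gates containing it are consecutive. A terminal of $G_i$ is above $\theta_i$ but not above $\theta_{i+1}$, so the parts have disjoint terminal sets.

(a) The cost bound follows from these remarks. Given a terminal $v$ of $H$, let $i$ be the last index such that $v$ is above $\theta_i$, or $0$ if there is none. If $v$ crosses $\theta_{i+1}$, then it belongs to $A_{i+1}$, because this is a gate of $H$. Hence $v$ is a terminal of $G_i$, and $\sum_i k(H_i)=k(H)$.

Let $Z$ be a pair of independent $r$–$t$ paths in $H$. Each path contains at least one element of every gate, and therefore exactly one. All vertices before this element are below the level of the gate, and all vertices after it are above. So each path meets the gates in order.

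The portions of the two paths between the bounding gates of $G_i$ give a pair $Z_i$ of independent $s_i$–$t_i$ paths in $H_i$. This pair contains all new edges and all vertices of $V(Z)\cap W_i$.

By (F3), it remains to show that the original portion of $H_i$ hangs on $V(Z_i)$. Let $v$ be one of its vertices, and let $z\ne v$ be an element. Take a path from $v$ to $r$ in $H-z$, or in $H$ if $z$ is new, and stop it at its first vertex on $Z$.

All gate vertices lie on $Z$, as do both ends of every gate edge. The stopped path therefore uses no gate edge, and it can meet a gate vertex only at its end. It cannot pass either bounding level. Thus it lies in $H_i-z$ and ends on $Z_i$, as required.

(b) The bounds on cost and terminals follow from the opening remarks. In each $H_i$, choose a pair $Z_i$ of independent $s_i$–$t_i$ paths. New vertices have degree two, so $Z_i$ contains all new edges, and the two elements of a bounding gate are assigned to different paths.

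At each gate, join the paths of the two adjacent parts that are assigned to the same element. Join them at the element if it is a vertex, and through it if it is an edge.

An element of two consecutive gates stays on a single path. For an edge, this holds because it is represented by the single edge $s_it_i$. For a vertex $v$, independence forces the path through $v$ to be $s_i,v,t_i$. The parts have no other overlaps, so we obtain a pair $Z$ of independent $r$–$t$ paths in $G$. It contains $F$ and all original vertices of the $Z_i$.

Now let $z$ be an element of $G$, and let $v\ne z$ be an original vertex of $H_i$. There is a path from $v$ to $s_i$ in $H_i-z$. Every neighbor of a new vertex lies on $Z_i$, so this path reaches an original vertex of $Z_i$ before it uses a new edge. Hence the original portion of each $H_i$ hangs on $V(Z)$, and the union is robust by (F3). ■
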